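# Sharp Laws of Large Numbers and Error Bounds for MCMC with Rare Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov Chain Monte Carlo in which the state is reset at a set of times of density zero. For a positive Harris recurrent chain and any family of reset distributions, we give necessary and sufficient conditions for the strong law of large numbers to survive all such resets. For bounded functions and a single reset distribution, the time from a reset to the next regeneration must have a finite logarithmic moment if the reset times are fixed in advance, and a finite mean if they are chosen adaptively. Times chosen with hindsight require, in addition, a finite second moment of the regeneration cycle. For any chain with an invariant distribution and any bounded real function, we also determine, within absolute constant factors, every integer moment of the worst error under $k$ adaptive resets in $n$ steps, $1\le k\le n$. These results strengthen both theorems of Borkar and Chaudhuri on finite chains.

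**Keywords:** Markov Chain Monte Carlo · Rare resets · Harris recurrence · Strong law of large numbers · Concentration bounds

## 1 Introduction

We determine when a positive Harris recurrent chain can be reset increasingly rarely without changing the limit of its averages, and how large an error a given number of resets can cause. Borkar and Chaudhuri [4] proposed such resets as a way to accelerate Markov Chain Monte Carlo (MCMC). For a finite irreducible chain, they proved that $o(n)$ deterministic resets in $n$ steps preserve almost sure convergence. They also gave a concentration bound, and left a tighter analysis of the rate open.

Section 2 states our two theorems. Section 3 treats the network sampler of [4]. Section 4 gives examples, Section 5 two variants, and Section 6 some remaining questions. The main proofs are in the appendix.

The closest strong laws we know of concern inhomogeneous chains whose kernels approach a fixed kernel in the Cesàro sense. Liu and Yang [13] treat finite spaces. Yang [20] treats countable spaces, under an ergodicity assumption that is uniform in the initial state. Lau and Yano [12] allow general spaces and kernels, for bounded functions, but impose drift and minorization on every kernel. Rare adaptation of the kernel is studied in [5, 7]. Limit theorems for concatenated independent runs of prescribed lengths arise for random walks in cooling environments; see [3].

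Concentration bounds for inhomogeneous chains use a mixing time [17] or a contraction property [21]. For chains without resets there are bounds based on Doeblin's condition [6], hitting times [15] and an iterated Poincaré inequality [8]. The effect of restarts at a constant rate on the stationary distribution is studied in [19].

The present results go beyond these in three respects.

- The conditions for the law of large numbers are necessary as well as sufficient. They cover general state spaces, unbounded functions and random reset times, with no assumed rate of ergodicity.
- For bounded real functions, the finite time bound has a matching lower bound for each individual chain and function, and not only in the worst case over a class.
- For finite chains, the bound of [4] loses its explicit dependence on the number of states and on the mixing time. The sample complexity becomes linear, instead of quadratic, in the norm of the fundamental matrix.

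Our tools are classical. They are the splitting construction [2, 16] with its one-dependent cycles [1], the Kiefer–Wolfowitz theorem [10], an iteration in the manner of Khas'minskii [9], and Pinelis's inequality [18]. The two regimes in Theorem 2 parallel those in Latała's moment estimates for independent sums [11].

## 2 Convergence Results

Let $P$ be a transition kernel on a standard Borel space $S$, with invariant distribution $\pi$. We write $\mathbb P_\mu,\mathbb E_\mu$ for the chain $\{Z_m\}$ without resets, started from $\mu$. Let $\mathcal M$ be a nonempty set of distributions on $S$, the permitted reset distributions.

A *scheme* consists of runs $Z^j=\{Z^j_m\}_{m\ge0}$, lengths $L_j\in\{1,2,\dots,\infty\}$, and $\sigma$-fields
$$\mathcal G_0\subset\mathcal F^0_0\subset\mathcal F^0_1\subset\cdots\subset\mathcal G_1\subset\mathcal F^1_0\subset\mathcal F^1_1\subset\cdots$$
with the following properties for each $j\ge0$. The run $Z^j$ is a Markov chain with kernel $P$ relative to $\{\mathcal F^j_m\}_m$. The conditional law of $Z^j_0$ given $\mathcal G_j$ belongs to $\mathcal M$. The length $L_j$ is $\mathcal G_{j+1}$-measurable. Put $r_0=0$ and $r_{j+1}=r_j+L_j$, and define
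$$X_{r_j+m}=Z^j_m\quad(0\le m<L_j),\qquad \nu_n=\frac1n\sum_{m<n}\delta_{X_m},\qquad \eta(n)=\#\{j\ge1:r_j<n\}.$$

The scheme is *rare* if $\eta(n)/n\to0$ a.s. It is *scheduled* if the $L_j$ are deterministic, and *adaptive* if each $L_j$ is a stopping time of $\{\mathcal F^j_m\}_m$. A general scheme may use hindsight: it can inspect a whole run before deciding how much of it to keep.

For the first theorem, assume that $P$ is positive Harris recurrent. By [14, Chapter 5], there are a set $A$ with $\pi(A)>0$, an integer $d\ge1$, a number $\gamma\in(0,1]$ and a distribution $\phi$ such that $P^d(x,\cdot)\ge\gamma\phi$ for $x\in A$. Let $\rho(x,\cdot)\in[0,1]$ be a jointly measurable density of $\gamma\phi$ with respect to $P^d(x,\cdot)$.

Attach independent uniform marks $U_m$ to the chain. A *trial* begins at the first visit to $A$, at time $\theta$ say. It ends at time $\theta+d$, and succeeds if $U_{\theta+d}\le\rho(Z_\theta,Z_{\theta+d})$. After a failure, the next trial begins at the first visit to $A$ at or after time $\theta+d$. The *regeneration time* $T$ is the end of the first successful trial. On a countable space one can take $T$ to be one plus the hitting time of a fixed recurrent state $o$, with $\phi=P(o,\cdot)$.

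Fix a measurable $f:S\to[1,\infty)$ with $\pi(f)<\infty$, and set
$$W_\ell=\sum_{m<T\wedge\ell}f(Z_m),\qquad W=\sum_{m<T}f(Z_m).$$
Call a scheme *$f$-consistent*, a.s. or in probability, if $\nu_n(g)\to\pi(g)$ in that sense for every measurable $g$ with $|g|\le f$. Below, $\mu$ ranges over $\mathcal M$, $\ell$ over the positive integers, and $t$ over the nonnegative integers.

**Theorem 1.** *Let $P$ be positive Harris recurrent.*

*(a) Every rare scheduled scheme is $f$-consistent in probability if and only if*
$$\sup_\mu\mathbb E_\mu W_\ell=o(\ell).\tag{1}$$

*(b) Every rare scheduled scheme is $f$-consistent a.s. if and only if*
$$\sum_t\ \sup_{\mu,\ell}\ \frac1\ell\,\mathbb P_\mu(W_\ell>t)<\infty.\tag{2}$$

*(c) Every rare adaptive scheme is $f$-consistent a.s. if and only if*
$$\sum_t\ \sup_\mu\ \mathbb P_\mu(W>t)<\infty.\tag{3}$$

*(d) Every rare scheme is $f$-consistent a.s. if and only if (3) holds and $\mathbb E_\phi W^2<\infty$.*

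In particular, the conditions do not depend on the choice of $(A,d,\gamma,\phi)$. For bounded functions they simplify.

**Corollary 1.** *Let $P$ be positive Harris recurrent and $f\equiv1$.*

*(i) If $\mathcal M=\{\mu\}$, then (a) always holds. The conditions in (b), (c) and (d) are, respectively,*
$$\mathbb E_\mu\log T<\infty,\qquad \mathbb E_\mu T<\infty,\qquad \mathbb E_\mu T+\mathbb E_\phi T^2<\infty.$$

*(ii) If $\mathcal M$ contains all distributions, each of the four conditions is equivalent to $\sup_x\mathbb E_xT<\infty$.*

Every finite irreducible chain satisfies the condition in (ii). Thus Theorem 1 of [4] is a special case, and it remains true for resets chosen with hindsight. (Our averages start at time $0$ and theirs at time $1$, which is immaterial.)

We turn to finite time bounds. Now $P$ is any kernel with invariant distribution $\pi$, and all reset distributions are permitted. Let $g$ be a bounded measurable function from $S$ to a separable real Hilbert space, with $\pi(g)=0$. Fix integers $1\le k\le n$ and put $L=\lfloor n/k\rfloor$. With $\Sigma_\ell=\sum_{m<\ell}g(Z_m)$, define
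$$\beta=\sup_{x,\ \ell\le L}\|\mathbb E_x\Sigma_\ell\|,\qquad \sigma_q=\sup_{x,\ \ell\le L}\big(\mathbb E_x\|\Sigma_\ell\|^q\big)^{1/q}\quad(q\ge1).$$
These quantities involve only runs of at most $L$ steps without resets. For an integer $p\ge1$, let $\mathcal E_p$ be the supremum of $(\mathbb E\|n\nu_n(g)\|^p)^{1/p}$ over adaptive schemes with $\eta(n)\le k$ a.s., and let
$$\Phi_p=\begin{cases}k\beta+\sqrt{kp}\,\sigma_1,&p\le k,\\ k\,\sigma_{p/k},&p>k.\end{cases}$$

**Theorem 2.** *(a) For every adaptive scheme with $\eta(n)\le k$ a.s. and every real $t>0$,*
$$\mathbb P\Big(\|n\nu_n(g)\|>6k\beta+9\sigma_1\big(6\sqrt{kt}+t\big)\Big)\le2e^{-t}.$$

*(b) We have $\mathcal E_p\le95\,\Phi_p$. If $g$ is real valued, or if $p=1$, then also $\mathcal E_p\ge\Phi_p/14$. The lower bound holds even if the supremum is restricted to schemes that begin with a (possibly empty) stationary run and then reset periodically to one fixed state.*

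So, for real $g$, no adaptive rule does more damage than periodic resetting, up to an absolute constant.

Suppose now that $|S|=s<\infty$ and $P$ is irreducible. As in [4], view distributions as row vectors with the Euclidean norm, and put $D=I-P+\mathbf 1\pi$ and $C=\|D^{-1}\|$.

**Corollary 2.** *For a finite irreducible chain, every adaptive scheme, and all $n\ge1$, $t>0$,*
$$\mathbb P\left(\|\nu_n-\pi\|>225\Big(\sqrt{\frac{Ct}{n}}+\frac{C\eta(n)}n\Big)\right)\le4e^{-t}.$$

For comparison, Theorem 2 of [4] gives, with probability at least $1-2e^{-t}$, the bound
$$C\sqrt{\frac{2s\,\tau_{min}(t+\log s)}{n}}+\frac{C\sqrt s\,(\eta(n)+1)}n,$$
where $\tau_{min}$ is a mixing time of the chain with resets. The number of samples needed to bring the first term below $\varepsilon$ therefore drops from order $sC^2\tau_{min}(t+\log s)/\varepsilon^2$ to order $Ct/\varepsilon^2$. Our numerical constant is larger and has not been optimized. Section 4 shows that both of our terms have the right order.

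## 3 Applications to Network Sampling

The Metropolis–Hastings sampler with resets in [4] has uniform target $\pi$ on the nodes of a graph, and starts from $\pi$. The nodes are divided into $c$ clusters. At a reset the sampler moves by a kernel $Q$, which picks one of the other clusters uniformly and then a uniform node in it. The run lengths are deterministic, with $L_j\sim K_1\log j$ for a constant $K_1>0$. The effect of these resets depends on whether $Q$ preserves $\pi$.

**Proposition 1.** *Let $P$ be finite and irreducible, and let $Q$ be any stochastic matrix. Consider a scheduled scheme in which $X_{r_j}$ is drawn from $Q(X_{r_j-1},\cdot)$.*

*(a) If $P$ is aperiodic and $L_j\sim K_1\log j$, then $K_1\log n\,(\nu_n-\pi)\to(\pi Q-\pi)D^{-1}$ a.s.*

*(b) Suppose $X_0\sim\pi$, $\pi Q=\pi$, and $Q$ has norm $\lambda<1$ on the mean zero functions in $L^2(\pi)$. Then, for real $g$,*
$$\mathbb E\big(\nu_n(g)-\pi(g)\big)^2\le\frac{1+\lambda}{1-\lambda}\cdot\frac{\max_{j\le\eta(n)}L_j}{n}\,\mathrm{Var}_\pi(g).$$

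If a cluster holds a fraction $w$ of the nodes, $\pi Q$ gives it mass $(1-w)/(c-1)$. Hence $\pi Q=\pi$ exactly when all clusters have equal size. For unequal clusters and aperiodic $P$, the error is of exact order $1/\log n$. At high accuracy the resets then slow the sampler down.

For $c\ge3$ equal clusters we have $\lambda=1/(c-1)$. The mean square error is then $O(K_1\log n/n)\mathrm{Var}_\pi(g)$, however slowly $P$ mixes. Suppose that $P$ leaves the current cluster with probability at most $\epsilon$ at each step, and that $g$ is the indicator of a cluster. Without resets, $\nu_n(g)=g(X_0)$ with conditional probability at least $1-n\epsilon$ given $X_0$, so the mean square error is at least $(1-n\epsilon)\mathrm{Var}_\pi(g)$. In this case the acceleration sought in [4] does occur.

## 4 Examples

### 4.1 The Four Conditions Are Distinct

On $S=\{0,1,2,\dots\}$, let
$$P(0,i)=p_i\propto2^{-i}i^{-2},\qquad P(i,0)=2^{-i},\qquad P(i,i)=1-2^{-i}\qquad(i\ge1).$$
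This chain is reversible and aperiodic, with $\pi(i)\propto i^{-2}$ for $i\ge1$. Take $o=0$, $f\equiv1$ and $\mathcal M=\{\mu\}$. From $i\ge1$, the hitting time of $0$ is geometric with mean $2^i$. So (2) reads $\sum_i i\mu(i)<\infty$ and (3) reads $\sum_i2^i\mu(i)<\infty$, while $\mathbb E_\phi T^2=\infty$. Consequently:

- $\mu=\pi$ satisfies (a) but not (b);
- $\mu(i)=2^{-i}$, $i\ge1$, satisfies (b) but not (c);
- $\mu=\delta_0$ satisfies (c) but not (d).

In the first case, rare resets to exact samples from $\pi$, at deterministic times, can destroy the strong law, even though every $X_n$ has law $\pi$.

### 4.2 Two States

Let the chain switch between two states with probability $\epsilon\le1/2$, so that $C=1/(2\epsilon)$. Take $g=\pm1/2$, for which $\|\nu_n-\pi\|=\sqrt2\,|\nu_n(g)|$. Suppose $p\le k\le n/C$, so that $L\ge C/2$. Writing $\asymp$ for equality within absolute constants,
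$$\beta=\tfrac C2\big(1-(1-1/C)^L\big)\asymp C,\qquad \sigma_2^2=\tfrac14\sum_{m,m'<L}(1-1/C)^{|m-m'|}\asymp CL.$$
By (7) below, $\sigma_1\asymp\sigma_2$. Theorem 2 gives $\mathcal E_p/n\asymp\sqrt{Cp/n}+Ck/n$, which matches Corollary 2 with $t=p$.

## 5 Variants of the Scheme

### 5.1 Regular Schedules

The failure in Theorem 1(b) requires an irregular schedule. Let $P$ be positive Harris recurrent, let $f\equiv1$, and assume (1). Then every rare schedule of finite runs with $\sum_j(L_j/r_{j+1})^2<\infty$ is consistent a.s. This includes the schedule of [4].

To see this, let $V_j\in[0,L_j]$ be the value of $T\wedge L_j$ in run $j$. By (1) and rarity, $\sum_{j<J}\mathbb E[V_j|\mathcal G_j]=o(r_J)$. The martingale with increments $(V_j-\mathbb E[V_j|\mathcal G_j])/r_{j+1}$ is bounded in $L^2$, so Kronecker's lemma gives $\sum_{j<J}V_j=o(r_J)$ a.s. Since $r_{J+1}/r_J\to1$, Lemma 2 below applies.

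### 5.2 Small Perturbations

Consider an inhomogeneous chain with kernels $q_m$ such that $\sum_{m<n}\sup_x\|q_m(x,\cdot)-P(x,\cdot)\|_{TV}=o(n)$. Generate each step by proposing from $P$ and using a maximal coupling with $q_m$. Regard a rejected proposal as a reset. This is an adaptive scheme, and it is rare by the martingale law of large numbers. Theorem 1(c) applies, with $\mathcal M$ consisting of the initial law and the normalized measures $(q_m(x,\cdot)-P(x,\cdot))^+$.

## 6 Conclusions and Future Work

For positive Harris chains, Theorem 1 decides whether rare resets are harmless under each of three ways of choosing their times. Theorem 2 gives the order of their worst finite time effect on a bounded real function. Two questions remain. We have no matching lower bound for the higher moments of vector valued functions. Also, Theorem 2 takes the worst case over reset states, so it does not identify the best reset mechanism for a given chain.

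## A Appendix

### A.1 Preliminaries for Theorem 1

By enlarging the probability space, give every run independent marks, and include each mark in the $\sigma$-fields from its own time on. The arguments below hold for any scheme of the marked chain. In particular, the marks may be used as randomization in choosing the $L_j$.

Put $T_0=0$ and $T_1=T$, and obtain $T_{i+1}$ by repeating the construction from time $T_i$. The construction never uses the mark at its starting time. Cycle $i$ is the path $\xi_i=(Z_m)_{T_i\le m<T_{i+1}}$, and $\xi_i(h)$ denotes the sum of $h$ along it. A superscript $j$ refers to run $j$. We use three standard facts.

**(F1)** Given $\mathcal F_{T_i}$, the state $Z_{T_{i+1}}$ has law $\phi$. Hence $\xi_{i+1}$ is independent of $\mathcal F_{T_i}$ and has the law of $\xi_0$ under $\mathbb P_\phi$. It is $\mathcal F_{T_{i+2}}$-measurable.

**(F2)** Given the past at the start of a cycle, its number of visits to $A$ is at most $d$ times a geometric variable with parameter $\gamma$.

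**(F3)** $\mathbb E_\phi T<\infty$, and $\mathbb E_\phi\xi_0(h)=\pi(h)\,\mathbb E_\phi T$ for $\pi$-integrable $h$.

The first two hold because each trial, whatever its past, succeeds and ends in a set $B$ with probability $\gamma\phi(B)$. For the third, the measure $\psi(B)=\mathbb E_\phi\xi_0(1_B)$ is invariant, since $Z_0$ and $Z_T$ have the same law. It is $\sigma$-finite, since the positive function $\sum_m2^{-m}P^m1_A$ has integral $2\psi(A)<\infty$. A recurrent chain has only one $\sigma$-finite invariant measure up to scaling [14, Theorem 10.0.1], which gives (F3).

**Lemma 1.** *Let $G\ge0$ be bounded, nonincreasing and integrable on $[0,\infty)$. For $n=1,2,4,\dots$, let $Y_{n,j}\ge0$ be $\mathcal G_{j+1}$-measurable, with*
$$\mathbb P(Y_{n,j}>t\mid\mathcal G_j)\le w_{n,j}G(t)\qquad(0\le j<n,\ t\ge0),$$
*where the constants $w_{n,j}\ge0$ satisfy $\sum_jw_{n,j}\le n$. Then for each $K\ge0$, along these $n$,*
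$$\limsup\frac1n\sum_j(Y_{n,j}-K)^+\le\int_K^\infty G\quad a.s.$$

*Proof.* Some $Y_{n,j}$ exceeds $n$ with probability at most $nG(n)$, which is summable over powers of two. So we may replace the summands by $(Y_{n,j}\wedge n-K)^+$. Their conditional means add up to at most $n\int_K^\infty G$. Their second moments add up to at most $n\int_0^n2tG(t)\,dt$. Over powers of two,
$$\sum_n n^{-1}\int_0^n2tG(t)\,dt\le4\int_0^\infty G<\infty.$$
Apply Chebyshev's inequality to the sum of martingale differences, and then the Borel–Cantelli lemma. □

Take $K=0$ and $w_{n,j}=1$. If $Y_j\ge0$ is $\mathcal G_{j+1}$-measurable and $\mathbb P(Y_j>t|\mathcal G_j)\le G(t)$, we obtain $\sum_{j<J}Y_j=O(J)$ a.s. For any rare scheme, therefore,
$$\sum_{j\le\eta(n)}Y_j=o(n)\quad a.s.\tag{4}$$

Call the time $r_j+m$ *initial* if $0\le m<T^j_1\wedge L_j$. Let $B_h(n)$ be the sum of $h(X_m)$ over initial times $m<n$. Write $\bar g=g-\pi(g)$.

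**Lemma 2.** *A rare adaptive scheme is $f$-consistent a.s. (respectively, in probability) if and only if $B_f(n)/n\to0$ a.s. (respectively, in probability).*

*Proof.* We first show that, for $\pi$-integrable $g$,
$$n\nu_n(\bar g)=B_{\bar g}(n)+o(n)\quad a.s.\tag{5}$$

The $\sigma$-fields $\mathcal H_{j,i}=\mathcal F^j_{T^j_i}$ increase in the lexicographic order of $(j,i)$. Call $(j,i)$ *active* if $r_j<\infty$ and $T^j_i<L_j$. By adaptivity, this event belongs to $\mathcal H_{j,i}$. There are infinitely many active pairs, and they occur at distinct times $r_j+T^j_i$. List them in order as $\alpha_1<\alpha_2<\cdots$. Each $\alpha_a$ is a stopping time for $\mathcal H$.

When $\alpha_a=(j,i)$, put $\Xi_a=\xi^j_{i+1}$. This is the *next* cycle of the run, whether or not the scheme keeps it. By (F1), $\Xi_a$ has a fixed law and is independent of $\mathcal H_{\alpha_a}$. It is $\mathcal H_{\alpha_{a+2}}$-measurable, because $\alpha_{a+2}\ge(j,i+2)$. So the even and odd subsequences of $\{\Xi_a\}$ are each i.i.d.

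By (F3) and the strong law, $\max_{N\le n}|\sum_{a\le N}\Xi_a(\bar g)|=o(n)$ a.s. Moreover, for any random sets $I_n\subset\{1,\dots,n\}$ of size $o(n)$,
$$\sum_{a\in I_n}\Xi_a(|\bar g|)\le K|I_n|+\sum_{a\le n}\big(\Xi_a(|\bar g|)-K\big)^+.$$
Letting $n\to\infty$ and then $K\to\infty$ shows that the left side is $o(n)$ a.s.

Let $N\le n$ be the number of active pairs occurring before time $n$. For $j\le\eta(n)$, let $(j,i_j)$ be the last of these in run $j$. That run contributes cycles $1,\dots,i_j+1$ to $\Xi_1,\dots,\Xi_N$. Its non-initial times before $n$ consist of cycles $1,\dots,i_j-1$ and all or part of cycle $i_j$; there are none if $i_j=0$. Hence $n\nu_n(\bar g)-B_{\bar g}(n)$ differs from $\sum_{a\le N}\Xi_a(\bar g)$ by at most $\sum_{a\in I_n}\Xi_a(|\bar g|)$, for a set with $|I_n|\le2(\eta(n)+1)$. This proves (5).

If $|g|\le f$, then $|\bar g|\le(1+\pi(f))f$. So (5) gives sufficiency. Conversely, (F2) and (4) give $B_{1_A}(n)=o(n)$ a.s. Applying (5) to $1_A$ and $f$, we get
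$$\nu_n(A)-\pi(A)=-\pi(A)\frac{B_1(n)}n+o(1),\qquad \nu_n(f)-\pi(f)=\frac{B_f(n)-\pi(f)B_1(n)}n+o(1).$$
Consistency thus forces first $B_1(n)/n\to0$ and then $B_f(n)/n\to0$. □

We also use an elementary observation. If $u(j,c)\ge0$ and $\sum_ju(j,c)=\infty$ for every integer $c\ge1$, then there is a nondecreasing sequence of positive integers $c_j\to\infty$ with
$$\sum_ju(j,c_j)=\infty.\tag{6}$$
Indeed, keep $c_j=c$ until the corresponding terms add up to at least one, and then increase $c$.

### A.2 Proof of Theorem 1

For a scheduled scheme,
$$B_f(n)=\sum_{j\le\eta(n)}W^j_{w_{n,j}},\qquad w_{n,j}=L_j\wedge(n-r_j),\qquad \sum_{j\le\eta(n)}w_{n,j}=n.$$
In all counterexamples below, the runs are independent. Unspecified runs start from any fixed member of $\mathcal M$.

**Part (a).** Under (1), for each $\epsilon>0$ there is $K$ with $\sup_\mu\mathbb E_\mu W_\ell\le K+\epsilon\ell$ for all $\ell$. Hence $\mathbb EB_f(n)\le K(\eta(n)+1)+\epsilon n$, and Lemma 2 applies.

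If (1) fails, there are $\epsilon>0$, $\ell_i\uparrow\infty$ and $\mu_i\in\mathcal M$ with $\mathbb E_{\mu_i}W_{\ell_i}>2\epsilon\ell_i$. Let stage $i$ consist of $k_i$ runs of length $\ell_i$ from $\mu_i$. Choose $k_i$ so large that the stage is longer than all earlier stages together, and that its contribution to $B_f$ exceeds $\epsilon k_i\ell_i$ with probability at least $1/2$. The scheme is rare. At the end of each stage, $\mathbb P(B_f(n)>\epsilon n/2)\ge1/2$, so it is not consistent in probability.

**Part (b).** Let $G(t)=\sup_{\mu,\ell}\ell^{-1}\mathbb P_\mu(W_\ell>t)$. Under (2), Lemma 1 gives, along powers of two,
$$\limsup\frac{B_f(n)}n\le\limsup\frac{K(\eta(n)+1)}n+\int_K^\infty G=\int_K^\infty G\quad a.s.$$
Let $K\to\infty$. Since $B_f$ is nondecreasing, $B_f(n)=o(n)$ a.s. along all $n$, and Lemma 2 applies.

If (2) fails, then $\sum_i2^iG(2^i)=\infty$. Choose $\epsilon_i\in(0,1]$ tending to zero with $\sum_i\epsilon_i2^iG(2^i)=\infty$. Choose $\mu_i,\ell_i$ with
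$$\mathbb P_{\mu_i}(W_{\ell_i}>2^i)\ge\ell_iG(2^i)/2.$$
We may assume $\ell_i\le2^i+1$: since $f\ge1$, the event $\{W_\ell>2^i\}$ is the same for all $\ell\ge2^i+1$.

Put $k_i=\lceil\epsilon_i2^i/\ell_i\rceil$, so that $k_i\ell_i<2^{i+2}$. After a first run of length $4$, fill each interval $[2^{i+2},2^{i+3})$, $i\ge0$, with $k_i$ runs of length $\ell_i$ from $\mu_i$ and one further run. The scheme is rare because $k_i+1=o(2^i)$. Also $\sum_ik_i\mathbb P_{\mu_i}(W_{\ell_i}>2^i)=\infty$. By the second Borel–Cantelli lemma, $B_f(2^{i+3})>2^i$ infinitely often a.s. Lemma 2 shows that consistency fails.

**Part (c).** Let $H(t)=\sup_\mu\mathbb P_\mu(W>t)$. Under (3), (4) gives $B_f(n)\le\sum_{j\le\eta(n)}W^j=o(n)$ a.s.

If (3) fails, then $\sum_jH(cj)=\infty$ for each $c$, by monotonicity. By (6), choose $c_j\uparrow\infty$ with $\sum_jH(jc_j)=\infty$. Start run $j$ from a $\mu_j\in\mathcal M$ with $\mathbb P_{\mu_j}(W>jc_j)\ge H(jc_j)/2$, and let $L_j=T^j_1\vee c_j$. This scheme is adaptive and rare. At $n=r_{j+1}$,
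$$B_f(n)=\sum_{i\le j}W^i,\qquad n\le B_f(n)+(j+1)c_j.$$
Almost surely $W^j>jc_j$ for infinitely many $j\ge1$, and for these $n\le3B_f(n)$. Again Lemma 2 shows that consistency fails.

**Part (d), sufficiency.** Fix $|g|\le f$ and $\epsilon>0$, and put $b=1+\pi(f)$. Decomposing a run into cycles gives, for every finite $\ell$,
$$\Big|\sum_{m<\ell}\bar g(Z_m)\Big|\le\epsilon\ell+bW+M,\qquad M=\sup_{I\ge1}\Big(\Big|\sum_{1\le i<I}\xi_i(\bar g)\Big|+b\,\xi_I(f)-\epsilon I\Big)^+.$$
Here we used that the cycle containing time $\ell$ has index at most $\ell$. By (F1), the conditional law of $M^j$ given $\mathcal G_j$ is fixed.

This law has finite mean. First, $\sum_I\mathbb E(b\,\xi_I(f)-\epsilon I/2)^+<\infty$ because $\mathbb E_\phi W^2<\infty$. Second, the even and odd terms $\xi_i(\bar g)$ form two centered i.i.d. sequences of finite variance. A random walk with negative drift and square integrable steps has an integrable supremum [10]. Applying this to both sequences, with both signs and drift $-\epsilon/4$, controls the remaining part of $M$.

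The displayed bound is simultaneous in $\ell$, so it holds however the lengths are chosen. By (3) and (4),
$$|n\nu_n(\bar g)|\le\epsilon n+\sum_{j\le\eta(n)}(bW^j+M^j)=\epsilon n+o(n)\quad a.s.$$
Let $\epsilon\downarrow0$ along a sequence.

**Part (d), necessity.** Condition (3) is necessary by (c). Suppose that $\mathbb E_\phi W^2=\infty$, and put $h(a)=\mathbb P_\phi(W>a)$, so that $\sum_aah(a)=\infty$. Start all runs from one $\mu\in\mathcal M$, and let $\kappa=2\mathbb E_\phi T+2$.

For a positive integer $a$, let $\Omega_a$ be the event that some cycle $i\ge0$ has $T_i\le\kappa a$ and $\xi_i(f)>a$. To bound its probability, define, for $i=2,4,\dots,2a$,
$$F_i=\{T_{i-1}\le(\kappa-1)a,\ \ \xi_{i'}(f)\le a\text{ for all }i'\le i-2\}\in\mathcal F_{T_{i-1}}.$$
The events $F_i\cap\{\xi_i(f)>a\}$ are disjoint, and by (F1) they have probabilities $\mathbb P(F_i)h(a)$. Each is contained in $\Omega_a$. Indeed, either $\xi_{i-1}(f)>a$, or cycle $i-1$ has length at most $a$ and then $T_i\le\kappa a$.

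Furthermore, $F_i\supset\{T_{2a}\le(\kappa-1)a\}\setminus\Omega_a$, and $T_{2a}/a\to2\mathbb E_\phi T<\kappa-1$ a.s. For large $a$ we obtain $\mathbb P(\Omega_a)\ge ah(a)(3/4-\mathbb P(\Omega_a))$, and hence
$$\mathbb P(\Omega_a)\ge\min\{1/4,\ ah(a)/2\}.$$
Since $h$ is monotone, $\sum_j\mathbb P(\Omega_{cj})=\infty$ for each $c$. By (6), there are $c_j\uparrow\infty$ such that $\sum_j\mathbb P(\Omega_{a_j})=\infty$, where $a_j=jc_j$.

Call $j\ge1$ *selected* if $\Omega_{a_j}$ occurs in run $j$ and $r_j\le2a_j$. In that case let $L_j$ be the larger of $c_j$ and the end time of the first cycle witnessing $\Omega_{a_j}$. For all other $j$ let $L_j=c_j$. The scheme is rare.

Almost surely, infinitely many $j$ are selected. Otherwise $r_j\le O(1)+jc_j\le2a_j$ for all large $j$, while $\Omega_{a_j}$ occurs infinitely often by the Borel–Cantelli lemma.

For selected $j$, the witnessing cycle occupies a time interval $[u,v)$ of $X$ with
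$$u\le(\kappa+2)a_j,\qquad\sum_{u\le m<v}f(X_m)>a_j.$$
Its index is at most $\kappa a_j$. By (F2), a union bound and the Borel–Cantelli lemma, it visits $A$ at most $\sqrt{a_j}$ times for all large selected $j$, a.s.

On such a path, suppose that $\nu_n(A)\to\pi(A)$ and $\nu_n(f)\to\pi(f)$. The first limit gives $\pi(A)(v-u)=o(v+a_j)$. Hence $v=O(a_j)$ and $v-u=o(a_j)$. The second limit then gives $\sum_{u\le m<v}f(X_m)=o(a_j)$, a contradiction. □

### A.3 Proof of Corollary 1

For $f\equiv1$ we have $W_\ell=T\wedge\ell$. The summand in (2) is therefore $\sup_\mu\mathbb P_\mu(T>t)/(t+1)$. Together with $T<\infty$ a.s., this gives (i).

For (ii), the four properties satisfy (d) ⇒ (c) ⇒ (b) ⇒ (a), and $\sup_x\mathbb E_xT<\infty$ implies (1). Conversely, (1) gives a $t$ with $\sup_x\mathbb P_x(T>t)\le1/2$. The hitting time of $A$ is less than $T$, so the Markov property shows that it has geometric tails, uniformly in $x$. An $i$th trial is needed with probability $(1-\gamma)^{i-1}$. Minkowski's inequality over the trials gives $\sup_x\mathbb E_xT^2<\infty$, which implies the conditions in (d). □

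### A.4 Proof of Theorem 2

Assume $g\not\equiv0$. Write $\preceq$ for stochastic domination, $\|\cdot\|_p$ for the $L^p$ norm, and $\zeta$ for a standard exponential variable.

*Stopped sums.* Let $\tau\le L$ be a stopping time. Given $\mathcal F_\tau$, the difference $\Sigma_L-\Sigma_\tau$ is the sum along a run of at most $L$ steps. Writing $\Sigma_\tau=\Sigma_L-(\Sigma_L-\Sigma_\tau)$ yields
$$\|\mathbb E[\Sigma_\tau|\mathcal F_0]\|\le2\beta,\qquad\mathbb E[\|\Sigma_\tau\|^q|\mathcal F_0]^{1/q}\le2\sigma_q.$$

Apply the second bound to the first time that $\|\Sigma_\ell\|>2e\sigma_q$, truncated at $L$. By Markov's inequality, this level is passed by time $L$ with probability at most $e^{-q}$. Since $\sup\|g\|\le\sigma_q$, the norm at passage is at most $7\sigma_q$. Induction using the strong Markov property gives $\mathbb P_x(\max_{\ell\le L}\|\Sigma_\ell\|>7i\sigma_q)\le e^{-qi}$ for all integers $i\ge0$. Thus, from any initial state,
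$$\max_{\ell\le L}\|\Sigma_\ell\|\preceq7\sigma_q(1+\zeta/q).\tag{7}$$

*Cutting the path.* Divide the part of each run that lies in $[0,n)$ into consecutive pieces of length $L$, the last possibly shorter. Since $L>n/(2k)$, there are fewer than $n/L+k+1<3k+1$ pieces. Let $Y_1,\dots,Y_{3k}$ be the sums of $g$ over them, padded with zeros.

Let $\mathcal A_{a-1}$ be the $\sigma$-field at the start of piece $a$. This is $\mathcal F^j_{iL}$ when the piece starts at step $iL$ of run $j$, and the full $\sigma$-field when there is no such piece. Then $Y_a$ is $\mathcal A_a$-measurable. By adaptivity, given $\mathcal A_{a-1}$ it is a stopped sum of the kind just considered.

*Part (a).* Put $\Delta_a=Y_a-\mathbb E[Y_a|\mathcal A_{a-1}]$. The subtracted means have total norm at most $6k\beta$. By (7) and $\beta\le\sigma_1$, conditionally $\|\Delta_a\|\preceq9\sigma_1(1+\zeta)$. For $0<u<1$ and $\lambda=u/(9\sigma_1)$, it follows that
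$$\mathbb E\big[e^{\lambda\|\Delta_a\|}-1-\lambda\|\Delta_a\|\ \big|\ \mathcal A_{a-1}\big]\le\frac{e^u}{1-u}-1-2u\le\frac{eu^2}{1-u}.$$

Pinelis's inequality [18, Theorem 3.1] implies that, for Hilbert valued martingale differences whose conditional expectations on the left are bounded by constants $\epsilon_a$,
$$\mathbb P\Big(\Big\|\sum_a\Delta_a\Big\|\ge y\Big)\le2\exp\Big(-\lambda y+\sum_a\epsilon_a\Big).$$
Take $v=3ek$, $u=\sqrt t/(\sqrt t+\sqrt v)$ and $y=9\sigma_1(2\sqrt{vt}+t)$. The exponent equals $-t$. Since $2\sqrt{3e}<6$, part (a) follows.

*Upper bound in (b).* Let $\zeta'=\zeta+\log2$, so that $\|\zeta'\|_p\le2p$. Part (a) says that $\|n\nu_n(g)\|\preceq6k\beta+9\sigma_1(6\sqrt{k\zeta'}+\zeta')$. For $p\le k$ this gives
$$\mathcal E_p\le6k\beta+9(6\sqrt2+2)\sqrt{kp}\,\sigma_1\le95\,\Phi_p.$$

For $p>k$, apply (7) to each piece with $q=p/k$. Then $\sum_a\|Y_a\|\preceq7\sigma_q(3k+\Gamma/q)$, where $\Gamma$ is a sum of $3k$ independent standard exponentials. As $\|\Gamma\|_p\le3k+p$, we get $\mathcal E_p\le49k\sigma_q$.

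*Lower bound in (b).* Fix $x$, $1\le\ell\le L$ and $N\le k$. Use a stationary run of length $n-N\ell$, followed by $N$ independent runs of length $\ell$ from $x$. The first sum has mean zero and is independent of the others. By Jensen's inequality,
$$\mathcal E_p\ge\|Y_1+\dots+Y_N\|_p,\tag{8}$$
where the $Y_i$ are now independent copies of $\Sigma_\ell$ under $\mathbb P_x$. In particular, $\mathcal E_p\ge k\beta$.

For real i.i.d. $V_1,\dots,V_m$ and $p\ge m$, the arithmetic–geometric mean inequality gives $|\sum_iV_i|^p\ge m^p\prod_i(V_i^\pm)^{p/m}$ for either sign. Taking expectations and using $\|V_1\|_{p/m}\le\|V_1^+\|_{p/m}+\|V_1^-\|_{p/m}$, we obtain
$$\Big\|\sum_{i\le m}V_i\Big\|_p\ge\frac m2\|V_1\|_{p/m}.\tag{9}$$
For $p>k$, (8) and (9) with $N=m=k$ give $\mathcal E_p\ge k\sigma_{p/k}/2$.

For $p\le k$, put $b=\lfloor k/p\rfloor\ge k/(2p)$ and $V=Y_1+\dots+Y_b$. Take $N=pb$ and form $p$ groups. Then (9) gives $\mathcal E_p\ge\frac p2\mathbb E\|V\|$. When $p=1$, this follows directly from (8), also for vector valued $g$.

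In a Hilbert space, Rademacher sums satisfy $\mathbb E\|\sum\epsilon_iv_i\|\ge(\sum\|v_i\|^2/3)^{1/2}$, by comparison of the second and fourth moments. Symmetrizing with independent copies $Y_i'$,
$$2\mathbb E\|V\|\ge\mathbb E\Big(\tfrac13\sum_{i\le b}\|Y_i-Y_i'\|^2\Big)^{1/2}\ge\sqrt{b/3}\ \mathbb E\|Y_1-\mathbb EY_1\|.$$
Also $\mathbb E\|V\|\ge b\|\mathbb EY_1\|$. Hence $\sqrt b\,\mathbb E\|Y_1\|\le(2\sqrt3+1)\mathbb E\|V\|$. Taking the supremum over $x$ and $\ell$ yields $\mathcal E_p\ge\sqrt{kp}\,\sigma_1/13$. Combined with $\mathcal E_p\ge k\beta$, this gives $\Phi_p\le14\,\mathcal E_p$. □

### A.5 Proof of Corollary 2

Let $e_x$ be the unit row vector at $x$, and take $g(x)=e_x-\pi$. Then $\|g\|\le\sqrt2$ and $\mathbb E_x\Sigma_\ell=(e_x-e_xP^\ell)D^{-1}$, so $\beta\le\sqrt2\,C$. Moreover,
$$\mathbb E_x\|\Sigma_\ell\|^2\le2\sum_{m<\ell}\mathbb E_x\big\langle g(Z_m),\mathbb E_{Z_m}\Sigma_{\ell-m}\big\rangle\le4C\ell,$$
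so $\sigma_1\le2\sqrt{CL}$. Note also that $C\ge1$, since $D\mathbf 1=\mathbf 1$.

The corollary is trivial for $t<1$, so let $t\ge1$. First suppose that $\eta(n)\le k$ a.s. for an integer $k\ge0$. We claim that, with probability at least $1-2e^{-t}$,
$$\|\nu_n-\pi\|\le144\sqrt{Ct/n}+9Ck/n.\tag{10}$$
This is trivial if $Ct>n$ or $k>n$. Otherwise apply Theorem 2(a) with $\max\{k,\lceil t\rceil\}$ in place of $k$. It gives the bound $9C(k+2t)/n+126\sqrt{Ct/n}$. Since $Ct/n\le\sqrt{Ct/n}$, (10) follows.

For general $\eta(n)$, put $k_i=2^i\sqrt{n/C}$, $i\ge0$. Modify the scheme so that it stops resetting after $\lfloor k_i\rfloor$ resets. On $\{\eta(n)\le k_i\}$ this changes nothing before time $n$. Apply (10) to the modified scheme, with $t+i$ in place of $t$. The failure probabilities sum to at most $4e^{-t}$.

Outside these failures, choose the least $i$ with $\eta(n)\le k_i$. Then $k_i\le\sqrt{n/C}+2\eta(n)$. Using $\sqrt i\le2^{i-1}$,
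$$\|\nu_n-\pi\|\le144\sqrt{Ct/n}+81Ck_i/n\le225\sqrt{Ct/n}+162\,C\eta(n)/n.\qquad□$$

### A.6 Proof of Proposition 1

(a) Let $q_m=Q$ if $m+1$ is a reset time, and $q_m=P$ otherwise. As in the martingale argument of [4],
$$n(\nu_n-\pi)D=e_{X_0}-e_{X_n}+\sum_{m<n}(e_{X_{m+1}}-e_{X_m}q_m)+\sum_{j\ge1:\,r_j\le n}e_{X_{r_j-1}}(Q-P).$$
The first sum is $O(\sqrt{n\log n})$ a.s., by Azuma's inequality. The number of terms in the second is asymptotic to $n/(K_1\log n)$.

Given the path up to time $r_{j-1}$, the mean of $e_{X_{r_j-1}}$ is $e_{X_{r_{j-1}}}P^{L_{j-1}-1}$, which tends to $\pi$ uniformly. By the martingale law of large numbers, the averages of the $e_{X_{r_j-1}}$ tend to $\pi$ a.s. Since $\pi(Q-P)=\pi Q-\pi$, the claim follows.

(b) Every $X_m$ has law $\pi$, and $P$ is a contraction on the mean zero functions in $L^2(\pi)$. So values of $g$ in runs $j$ and $j'$ have covariance at most $\lambda^{|j-j'|}\mathrm{Var}_\pi(g)$. For each fixed time, the sum of these bounds over all times before $n$ is at most
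$$\frac{1+\lambda}{1-\lambda}\max_{j\le\eta(n)}L_j\ \mathrm{Var}_\pi(g).$$
Sum over the $n$ times and divide by $n^2$. □
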